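\documentclass[12pt]{article}
\usepackage[margin=1.15in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\lgt}{\mathrm{lg}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\expit}{expit}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\sech}{sech}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}[theorem]
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\title{Sharp Limits on Bias Correction under Violations of Proximal Identification Assumptions in a Gaussian Linear Model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal estimators of causal effects can be biased when completeness or $U$-relevance fails. Cobzaru and colleagues computed this bias in a linear structural equation model with normal confounders and a logistic treatment mechanism. We determine how much of it any estimator can remove. We assume bounded parameters, normal errors with unknown variances, and no confounder-treatment interaction. Under their completeness violation, with a relevant negative control outcome, the minimax absolute error from $n$ observations has order $n^{-1/8}$, whether or not the treatment mechanism is known to be logistic. Under their $U$-relevance violation, and also with arbitrarily many confounders, it has order $n^{-1/10}$ for a logistic mechanism. For an unknown mechanism in these last two settings it is $(\pi+o(1))\sigma/\sqrt{\log n}$, where $\sigma^2$ bounds the variance of the potential outcomes. This lower bound already holds for monotone mechanisms whose log odds are uniformly within $O(1/\log n)$ of linear.
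\end{abstract}

\section{Introduction}

Proximal inference adjusts for unmeasured confounding by means of a negative control exposure (NCE) and a negative control outcome (NCO) \cite{miao18,tchetgen20}. It requires the negative controls to be related to all of the confounders ($U$-relevance) and to be rich enough relative to them (completeness). Cobzaru, Welsch, Finkelstein, Ng and Shahn \cite{cobzaru} derived the bias of the proximal estimator when these requirements fail in a Gaussian linear structural equation model (LSEM) with logistic treatment. They also gave a sign condition under which it is less biased than the unadjusted estimator. Huang and McCartan \cite{huang} have since obtained bias formulas that compare proximal, instrumental variable and regression estimators.

These results describe particular estimators in terms of parameters that the analyst must supply. They leave open whether the data could supply those parameters, so that the bias could be estimated and subtracted. The question is not vacuous. Conditioning on a binary treatment makes a normal confounder non-normal, and non-normality is a familiar source of identification \cite{geary,kivva,shuai}.

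In this paper, we answer the question for the models of \cite{cobzaru} with no confounder-treatment interaction, bounded parameters and unknown error variances. The smallest worst-case mean absolute error for the average causal effect (ACE) is as follows, where $\sigma^2$ bounds the variance of the potential outcomes.

\begin{center}
\begin{tabular}{lcc}
\hline
Setting & Logistic mechanism & Unknown mechanism\\
\hline
Completeness violation, relevant NCO & $\asymp n^{-1/8}$ & $\asymp n^{-1/8}$\\
Partial $U$-relevance & $\asymp n^{-1/10}$ & $\sim \pi\sigma/\sqrt{\log n}$\\
Any number of confounders & $\asymp n^{-1/10}$ & $\sim \pi\sigma/\sqrt{\log n}$\\
\hline
\end{tabular}
\end{center}

\noindent
The two violations therefore differ in difficulty. Moreover, the last row is attained without using the negative controls. In the worst case, one confounder that they miss is as harmful as having no negative controls at all.

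The closest earlier results concern selection models. Singular information and slow rates in such models were studied in \cite{lee,rotnitzky}, and Song \cite{song} gives uniform limits for outcome slopes under probit selection. Hallin and Ley \cite{hallin} show that, in skew-symmetric families, the rate at the point of symmetry is never worse than $n^{-1/8}$. Our slower rate $n^{-1/10}$ is a uniform one, and it comes from confusing two models in which selection has opposite signs. That the sign can be harder to learn than the magnitude was observed by Rotnitzky et al.\ \cite{rotnitzky}, and the sign ambiguity of normal outcomes under logistic missingness appears in \cite{mdg}. For unknown selection mechanisms, Ma et al.\ \cite{ma1,ma2} obtain the order $1/\sqrt{\log n}$ for a normal mean when the observation probability is bounded below. Wang and Miao \cite{wang} identify additive effects under a bounded density ratio. Our upper bound needs no pointwise bound on the propensity score, and we find the exact constant. To our knowledge, none of the entries in the table was previously known.

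The paper proceeds as follows. Section 2 defines the model, and Section 3 describes the bias settings. Section 4 treats two-dimensional confounders and contains the lower bounds. Section 5 gives matching upper bounds in arbitrary dimension. Section 6 is a numerical illustration, and Section 7 discusses the implications. Proofs are in the appendices.

\section{Minimax Estimation of the Average Causal Effect}

\subsection{Definitions and Assumptions}

Let $A$ be a binary treatment, $Y(a)$ the potential outcomes, $Y=Y(A)$ the observed outcome, $Z$ the NCE and $W$ the NCO. We observe $n$ independent copies of $(A,Z,W,Y)$.

\begin{assumption}\textnormal{(LSEM)}\label{as:lsem}
The data are generated by
\begin{equation}\label{eq:lsem}
\begin{split}
U&\sim\mathcal N(0,I),\qquad \PP(A=1\mid U)=e(U)\in(0,1),\\
Z&=\theta_0+\theta_aA+\theta_u^TU+\epsilon_1,\\
W&=\mu_0+\mu_u^TU+\epsilon_2,\\
Y(a)&=\gamma_0+\gamma_aa+\gamma_u^TU+\epsilon_3.
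\end{split}
\end{equation}
The errors are centered normal variables with unknown variances, independent of each other and of $(U,A)$.
\end{assumption}

The ACE is $\psi=\gamma_a$. Equation \eqref{eq:lsem} omits the confounder-treatment interaction, as do Theorems 4 and 6 of \cite{cobzaru}. That paper gives the error variances fixed numerical values, which do not enter its formulas for the proximal bias. We do not assume that the analyst knows them.

Fix constants $\sigma>0$, $M\ge2$ and $\eta\in(0,1/2)$.

\begin{assumption}\textnormal{(Bounded parameters)}\label{as:bdd}
$\Var Y(0)\le\sigma^2$ and $\eta\le\PP(A=1)\le1-\eta$. Each of $|\theta_0|$, $|\theta_a|$, $|\mu_0|$, $|\gamma_0|$, $|\gamma_a|$, $\|\theta_u\|$, $\|\mu_u\|$, $\Var\epsilon_1$ and $\Var\epsilon_2$ is at most $M$.
\end{assumption}

Assumptions \ref{as:lsem} and \ref{as:bdd} hold throughout. We will work both with and without the next assumption, which is the treatment model of \cite{cobzaru}.

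\begin{assumption}\textnormal{(Logistic mechanism)}\label{as:logit}
$e(U)=\expit(\alpha_0+\alpha_u^TU)$, with $|\alpha_0|\le M$ and $\|\alpha_u\|\le M$.
\end{assumption}

\subsection{Minimax Risk and Bias Correction}

For a class $\mathcal P$ of models, define
\[
R_n(\mathcal P)=\inf_{\hat\psi}\sup_{P\in\mathcal P}\E_P|\hat\psi-\psi(P)|,
\]
where the infimum is over all estimators. Let $\delta$ be the asymptotic bias of the proximal estimator with bridge function $b_0+b_aA+b_wW$. If $\E\Cov(Z,W\mid A)$ is bounded away from zero, as it is in our lower bound constructions, then $\psi+\delta$ is a smooth function of observed moments. Estimating $\psi$ and estimating $\delta$ are then the same problem up to an error of order $n^{-1/2}$.

We write $\varphi$ for the standard normal density and $N$ for a standard normal variable. The Hellinger distance between two laws of one observation $(A,Z,W,Y)$ is given by $H(P,Q)^2=\int(\sqrt{dP}-\sqrt{dQ})^2$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$ and $\asymp$, depend only on $(\sigma,M,\eta)$ and may change from line to line.

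\section{Bias Settings}

We consider three classes of models, corresponding to Sections 4.2.1, 4.2.2 and 5 of \cite{cobzaru}.
\begin{itemize}
\item[(1)] \emph{Completeness violation}, $\cC$. Here $U=(U_1,U_2)$, the function $e$ depends only on $U_1$, and $\gamma_{u2}=0$. Thus $U_2$ is an additional common cause of $Z$ and $W$ only. We require the NCO to be relevant: $|\mu_{u1}|\ge1/M$.
\item[(2)] \emph{Partial $U$-relevance}, $\cU$. Here $U=(U_1,U_2)$ and $\theta_{u2}=\mu_{u2}=0$. Thus $U_2$ is a confounder that affects neither negative control.
\item[(3)] \emph{Arbitrary dimension}, $\cG$. Here $U$ has any finite dimension, unknown to the analyst, and there is no further restriction.
\end{itemize}
The subclasses that also satisfy Assumption \ref{as:logit} are denoted by $\cC_\lgt$, $\cU_\lgt$ and $\cG_\lgt$. A model in $\cC_\lgt$ with $\theta_{u1}\neq0$ and $\theta_{u2}=\mu_{u2}=0$ belongs to the \emph{base case} of \cite{cobzaru}, in which the proximal estimator is consistent. We write $\delta_{unadj}=\E[Y\mid A=1]-\E[Y\mid A=0]-\psi$ for the bias of the unadjusted estimator.

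\section{Limits on Bias Correction for Two-Dimensional $U$}

\subsection{Completeness Violation}

\begin{theorem}\label{thm:C}
Under Assumptions \ref{as:lsem} and \ref{as:bdd},
\[
c\,n^{-1/8}\le R_n(\cC_\lgt)\le R_n(\cC)\le C\,n^{-1/8}.
\]
The upper bound is attained by an estimator that does not use $Z$.
\end{theorem}

The proof is in Appendix \ref{app:C}. The lower bound moves part of the $Z$--$W$ association from $U_1$ to $U_2$ while leaving the observed law almost unchanged. The upper bound uses Geary's ratio of cumulants \cite{geary}. Its main step is an inequality valid for every treatment mechanism: if the mean of $W$ differs by $b$ between the arms, then some third or fourth cumulant of $W$ within an arm has magnitude at least $cb^4$.

Theorem 4(i) of \cite{cobzaru} says that the proximal bias is smaller in magnitude than $\delta_{unadj}$ when $\theta_{u1}\mu_{u1}$ and $\theta_{u2}\mu_{u2}$ have the same sign. One might hope that another estimator would guarantee a fixed fraction of $|\delta_{unadj}|$. Part (i) below rules this out for biases of smaller order than $n^{-1/8}$, since the fraction there tends to one as $M$ grows. Such biases can be far larger than the sampling error $n^{-1/2}$.

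\begin{corollary}\label{cor:C}
\textnormal{(i)} Let $0<\kappa<(M^2-1)/(M^2+1)$ and $0<d_n=o(n^{-1/8})$. For large $n$ there are two models in $\cC_\lgt$, with $\theta_{u1},\theta_{u2},\mu_{u1},\mu_{u2}>0$ and $\delta_{unadj}\asymp d_n$, such that every estimator satisfies
\[
\PP\big(|\hat\psi-\psi|>\kappa|\delta_{unadj}|\big)\ge\tfrac12-o(1)
\]
under one of them.

\textnormal{(ii)} Every interval with coverage at least $95\%$ throughout $\cC_\lgt$ has expected length at least $cn^{-1/8}$ at some model in the base case.
\end{corollary}

\subsection{Partial $U$-Relevance}

Let $\ell:\mathbb R\to(0,1)$ satisfy $\ell(-u)=1-\ell(u)$, and let $m,\gamma>0$. Define two models $P_+$ and $P_-$ by
\begin{equation}\label{eq:pair}
\begin{split}
e(U)&=\ell(\pm U_2),\qquad Z=U_1+\epsilon_1,\qquad W=U_1+\epsilon_2,\\
Y(a)&=\mp m\gamma(2a-1)+\gamma_{u1}U_1+\gamma U_2+\epsilon_3.
\end{split}
\end{equation}
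Here $\Var\epsilon_1=\Var\epsilon_2=1$, and the two models share values of $\gamma_{u1}$ and $\Var\epsilon_3$ with $\gamma^2+\gamma_{u1}^2+\Var\epsilon_3\le\sigma^2$. Both belong to $\cU$ when $2m\gamma\le M$. Their effects $\psi(P_\pm)=\mp2m\gamma$ have opposite signs.

\begin{theorem}\label{thm:lower}
\textnormal{(i)} If $\ell(u)=\expit(tu)$ with $0<t\le1$, and $m=2t/(4+t^2)$, then $H(P_+,P_-)\le Ct^5$. Consequently,
\[
R_n(\cU_\lgt)\ge c\,n^{-1/10}.
\]

\textnormal{(ii)} For each $m\in(0,1/2]$ there is a smooth $\ell$, strictly increasing when $m$ is sufficiently small, such that $\sup_u|\logit\ell(u)-2mu|\le Cm^2$ and
\begin{equation}\label{eq:explicit}
H(P_+,P_-)\le4\exp\Big\{-\frac12\Big(\frac{\pi}{2m}-1\Big)^2\Big\}.
\end{equation}
Consequently,
\[
\liminf_{n\to\infty}\sqrt{\log n}\;R_n(\cU)\ge\pi\sigma.
\]
\end{theorem}

The proof is in Appendix \ref{app:lower}. Part (ii) uses $m\asymp1/\sqrt{\log n}$, so the log odds depart from linearity by only $O(1/\log n)$. The function $\ell$ comes from an approximate factorization of the normal law in which one factor has two support points. Cram\'er's theorem forbids an exact factorization of this kind, and its stability is known to be only logarithmic \cite{malosh}. To obtain the constant $\pi$, we construct a positive second factor with a uniform bound on the relative error.

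\begin{remark}
In \eqref{eq:pair}, $U_1$ does not affect treatment, so the NCO is balanced between the arms. The setting in \cite{cobzaru} asks for $\alpha_{u1}\ne0$. For each $n$, adding a sufficiently small multiple of $U_1$ to the argument of $\ell$ changes the law of the sample arbitrarily little. The lower bounds therefore hold under that requirement as well.
\end{remark}

\begin{remark}\label{rem:var}
If $\sigma>1$, part (i) holds even when all error variances are known to equal one. Part (ii) then holds with $\sqrt{\sigma^2-1}$ in place of $\sigma$. In contrast, the proof of the lower bound in Theorem \ref{thm:C} varies $\Var\epsilon_3$.
\end{remark}

\section{Matching Upper Bounds in Arbitrary Dimension}

The bounds of Theorem \ref{thm:lower} can be attained for any number of confounders.

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{as:lsem} and \ref{as:bdd}, there are estimators $\hat\psi_1$ and $\hat\psi_2$, using only $(A,Y)$, such that
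\begin{itemize}
\item[\textnormal{(i)}] $\sup_{P\in\cG_\lgt}\E_P|\hat\psi_1-\psi|\le Cn^{-1/10}$;
\item[\textnormal{(ii)}] $\sup_{P\in\cG}\E_P|\hat\psi_2-\psi|\le(\pi+o(1))\,\sigma/\sqrt{\log n}$.
\end{itemize}
\end{theorem}

Since $\cU\subset\cG$, Theorems \ref{thm:lower} and \ref{thm:upper} give the remaining entries of the table.

\begin{corollary}
Under Assumptions \ref{as:lsem} and \ref{as:bdd}, $R_n(\cU_\lgt)\asymp R_n(\cG_\lgt)\asymp n^{-1/10}$, and
\[
\lim_{n\to\infty}\sqrt{\log n}\;R_n(\cU)=\lim_{n\to\infty}\sqrt{\log n}\;R_n(\cG)=\pi\sigma.
\]
\end{corollary}

Theorem \ref{thm:upper} is proved in Appendix \ref{app:upper}. The estimator $\hat\psi_1$ matches four moments of $Y$ in each arm. The work lies in showing that no pair of logistic models, anywhere in the parameter space, is harder in order than the pair in Theorem \ref{thm:lower}(i). This rests on two inequalities for the logistic-normal distribution function.

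The estimator $\hat\psi_2$ uses the fact that $A$ is an integer. Two candidate effects at distance $\Delta$ imply values of $Y(0)$ that agree modulo $\Delta$. They therefore imply the same characteristic function at frequency $2\pi/\Delta$. If both implied laws were normal, their phases at that frequency would instead differ by $2\pi\PP(A=1)$. The data reveal this discrepancy up to a frequency of about $\sqrt{\log n}/\sigma$.

\begin{remark}
Because these estimators use only $(A,Y)$, Theorem \ref{thm:upper} also applies with vector-valued negative controls. It also allows covariates $X$ that are jointly normal with $U$ and enter the equations as in Section 5 of \cite{cobzaru}. One absorbs $X$ into $U$ and imposes the bounds on the standardized combined vector.
\end{remark}

\section{Numerical Illustration}

The bound \eqref{eq:explicit} is nonasymptotic. Write $L=\pi/(2m)-1$. If $n\le e^{L^2}/1600$, then $\sqrt n\,H(P_+,P_-)\le0.1$. Every procedure then gets the sign of the ACE wrong with probability at least $0.45$ under one of the two models (see Appendix \ref{app:two}). In the following examples, $\gamma$ is the effect on $Y$ of one standard deviation of the confounder $U_2$.

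\begin{center}
\begin{tabular}{ccc}
\hline
$m$ & The two values of the ACE & Sample sizes covered\\
\hline
$1/4$ & $\pm\gamma/2$ & $n\le8\times10^{8}$\\
$1/8$ & $\pm\gamma/4$ & $n\le7\times10^{54}$\\
\hline
\end{tabular}
\end{center}

\section{Discussion}

In the Gaussian LSEM without interaction, the observed law determines the ACE, and hence the bias computed in \cite{cobzaru}. Our lower bounds show how little this helps. Even when the logistic model is correct, the rates correspond to multiplying the sample size by $2^8$ or $2^{10}$ in order to halve the worst-case error. This supports treating the bias parameters as inputs to a sensitivity analysis.

The results also rank the two violations. The rate under an additional common cause of the negative controls does not depend on knowing the treatment mechanism. The rate under a missed confounder is slower, and it becomes logarithmic under a vanishing departure from the logistic mechanism.

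Our estimators serve to show that the lower bounds are sharp, and we do not propose them for routine use. They depend heavily on normality. Indeed, if $U_2$ is given the density proportional to the function $\bar\varphi$ in \eqref{eq:relative}, which is within an exponentially small relative error of $\varphi$, then $P_+$ and $P_-$ have exactly the same observed law. The lower bounds carry over to any larger class, including classes with interactions. We have not proved matching upper bounds for those classes.

\appendix
\section*{Appendices}

\section{Preliminary Results}

Throughout, $p=\PP(A=1)$ and $q=1-p$. A tilde marks a quantity belonging to a second model $\tilde P$.

\subsection{The two-point bound}\label{app:two}

The total variation distance between $P^n$ and $\tilde P^n$ is at most $\sqrt n\,H(P,\tilde P)$. Hence the two error probabilities of any test sum to at least $1-\sqrt n\,H(P,\tilde P)$. Integrating $|\hat\psi-\psi|+|\hat\psi-\tilde\psi|\ge|\psi-\tilde\psi|$ against $\min(dP^n,d\tilde P^n)$ gives Le Cam's bound
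\begin{equation}\label{eq:lecam}
R_n(\{P,\tilde P\})\ge\tfrac12|\psi-\tilde\psi|\,\big(1-\sqrt n\,H(P,\tilde P)\big).
\end{equation}

\subsection{Minimum distance estimation}

Let $\mathbf m(P)$ be the vector of moments $\E[1\{A=a\}W^iY^j]$ with $a\in\{0,1\}$ and $0\le i+j\le4$, or its subvector with $i=0$. Under Assumption \ref{as:bdd} these vectors are bounded. The corresponding within-arm cumulants of order at most four are polynomials in $\mathbf m$, $1/p$ and $1/q$, so they are Lipschitz in $\mathbf m$.

\begin{lemma}\label{lem:md}
Let $r\ge1$. Suppose that $|\psi-\tilde\psi|^r\le C\|\mathbf m(P)-\mathbf m(\tilde P)\|$ for all $P,\tilde P$ in a class $\mathcal P\subset\cG$. Then an estimator based on the sample moments $\hat{\mathbf m}$ has risk $O(n^{-1/(2r)})$ uniformly on $\mathcal P$.
\end{lemma}

\begin{proof}
Choose $P_1,P_2,\ldots\in\mathcal P$ whose moment vectors are dense in $\mathbf m(\mathcal P)$. Let $\hat P$ be the first one for which $\|\mathbf m(P_j)-\hat{\mathbf m}\|$ is within $1/n$ of its infimum. Then $\|\mathbf m(\hat P)-\mathbf m(P)\|\le2\|\hat{\mathbf m}-\mathbf m(P)\|+1/n$. The right side has expectation $O(n^{-1/2})$ because eighth moments are uniformly bounded. Take $\hat\psi=\psi(\hat P)$ and apply Jensen's inequality.
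\end{proof}

\subsection{Cumulants of a normal variable within treatment arms}

Let $V$ be marginally normal, with arbitrary dependence on $A$. Let $\kappa_j(a)$ be its $j$th cumulant given $A=a$, and put
\[
D_j=\kappa_j(1)-\kappa_j(0),\qquad b=D_1,\qquad \bar\kappa_j=p\kappa_j(1)+q\kappa_j(0).
\]

\begin{lemma}\label{lem:cum}
We have
\begin{align}
\bar\kappa_3+pq\{3bD_2-(p-q)b^3\}&=0,\label{eq:c3}\\
\bar\kappa_4+pq\{4bD_3+3D_2^2-6(p-q)b^2D_2+(1-6pq)b^4\}&=0.\label{eq:c4}
\end{align}
If $\Var V\le C$ and $\eta\le p\le1-\eta$, then $K:=\max_{a\in\{0,1\},\,j\in\{3,4\}}|\kappa_j(a)|\ge cb^4$.
\end{lemma}

\begin{proof}
Let $K_a(s)=\log\E[e^{sV}\mid A=a]$ and $G=K_1-K_0=\sum_{j\ge1}D_js^j/j!$. Then
\begin{align*}
\log\E e^{sV}&=K_0+\log(q+pe^G)\\
&=K_0+pG+pq\Big\{\frac{G^2}2-(p-q)\frac{G^3}6+(1-6pq)\frac{G^4}{24}\Big\}+\cdots.
\end{align*}
The coefficients of $s^3$ and $s^4$ vanish by normality, which gives \eqref{eq:c3} and \eqref{eq:c4}.

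Suppose $b\ne0$. By \eqref{eq:c3}, $D_2=(p-q)b^2/3+w$ with $|w|\le CK/|b|$. Substituting in \eqref{eq:c4} and using $(p-q)^2=1-4pq$ gives
\[
\tfrac23(1-pq)b^4=\bar\kappa_4/(pq)+4bD_3-4(p-q)b^2w+3w^2.
\]
Since $|b|\le C$, it follows that $b^4\le C(K+K^2/b^2)$. Hence $K\ge c\min(b^4,|b|^3)\ge cb^4$.
\end{proof}

The same fourth-order obstruction governs overfitted normal mixtures \cite{ho}.

\subsection{The confounder under logistic treatment}

Suppose that $u$ is the value of a standard normal confounder and treatment has probability $\expit(tu)$, with $0<t\le1$. The confounder has density $g_t(u)=2\varphi(u)\expit(tu)$ among the treated and $g_t(-u)$ among the untreated. Put
\[
\rho(x)=\log\sech(x/2)+x^2/8,\qquad v=(1+t^2/4)^{-1},\qquad m=tv/2.
\]
The function $\rho$ is even. Since $0\le y-\tanh y\le y^3/3$ for $y\ge0$, we have $|\rho'(x)|\le|x|^3/48$ and $0\le\rho(x)\le x^4/192$. The identity $2\expit(x)=e^{x/2}\sech(x/2)$ gives
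\begin{equation}\label{eq:gt}
g_t(u)\ \propto\ \exp\Big\{-\frac{(u-m)^2}{2v}+\rho(tu)\Big\}.
\end{equation}
Because $g_t\le2\varphi$, the $L^2$ distance between $\sqrt{g_t(u)}$ and $\sqrt{g_t(u)}\,e^{-\rho(tu)/2}$ is at most $Ct^4$. Normalizing the second function at most doubles this distance. Thus
\begin{equation}\label{eq:nearnormal}
H\big(g_t,\mathcal N(m,v)\big)\le Ct^4.
\end{equation}

\section{Proofs for the Completeness Violation}\label{app:C}

\subsection{Lower bound in Theorem \ref{thm:C}, and Corollary \ref{cor:C}}

Let $\gamma=\sigma/(4M)$. For $\lambda\in[1/M,1]$ and small $d>0$, put
\[
v=1-\frac{d^2}{4\lambda^2},\qquad t=\frac d{\lambda\sqrt v},
\]
so that $v=(1+t^2/4)^{-1}$. Define the model $P_{\lambda,d}$ by $e(U)=\expit(tU_1)$ and
\begin{align*}
Z&=\lambda U_1/\sqrt v+\sqrt{1-\lambda^2}\,U_2+\epsilon_1, &\Var\epsilon_1&=1,\\
W&=\lambda U_1/\sqrt v+\sqrt{1-\lambda^2}\,U_2+\epsilon_2, &\Var\epsilon_2&=1,\\
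Y(a)&=-\frac{\gamma d}{\lambda^2}\Big(a-\frac12\Big)+\frac{\gamma U_1}{\lambda\sqrt v}+\epsilon_3, &\Var\epsilon_3&=\frac{\sigma^2}4-\frac{\gamma^2}{\lambda^2}.
\end{align*}
For $d\le c$, all these models belong to $\cC_\lgt$ and have $p=1/2$. The model $P_{1,d}$ is in the base case. Using $\E[N\expit(tN)]=t\,\E\expit'(tN)$, we find
\begin{equation}\label{eq:psilambda}
\psi=-\gamma d/\lambda^2,\qquad \delta_{unadj}=(\gamma d/\lambda^2)(1+O(d^2)).
\end{equation}

By \eqref{eq:nearnormal}, the law of $U_1/\sqrt v$ given $A=a$ is within Hellinger distance $Cd^4$ of $\mathcal N((a-\frac12)d/\lambda,1)$. If we replace it by this normal law, then $(Z,W,Y)$ given $A=a$ becomes
\[
\mathcal N\left(\Big(a-\frac12\Big)\begin{pmatrix}d\\d\\0\end{pmatrix},\ \begin{pmatrix}2&1&\gamma\\1&2&\gamma\\\gamma&\gamma&\sigma^2/4\end{pmatrix}\right),
\]
which does not depend on $\lambda$. The data processing and triangle inequalities give
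\begin{equation}\label{eq:Hd}
H(P_{\lambda,d},P_{\tilde\lambda,d})\le Cd^4\qquad\text{for all }\lambda,\tilde\lambda\in[1/M,1].
\end{equation}

Take $\lambda=1$, $\tilde\lambda=1/2$ and $d=cn^{-1/8}$, with $c$ small enough that $\sqrt n\,H\le1/2$. The effects differ by $3\gamma d$, so \eqref{eq:lecam} proves the lower bound. Under $P_{1,d}$, an interval with uniform $95\%$ coverage contains both effects with probability at least $0.9-0.5$. This proves Corollary \ref{cor:C}(ii).

For Corollary \ref{cor:C}(i), take $d=d_n$ and $\tilde\lambda=1/M$. Choose $\lambda<1$ so close to one that $\kappa(M^2+\lambda^{-2})<M^2-\lambda^{-2}$. By \eqref{eq:psilambda}, the intervals $\psi\pm\kappa|\delta_{unadj}|$ of the two models are disjoint for large $n$. By \eqref{eq:Hd}, the total variation distance between the two samples tends to zero. The two probabilities that $\hat\psi$ falls in the correct interval therefore sum to at most $1+o(1)$. \qed

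\subsection{Upper bound in Theorem \ref{thm:C}}

For $P\in\cC$, let $r=\gamma_{u1}/\mu_{u1}$, so that $|r|\le\sigma M$. Let $b_Y$ and $b_W$ be the differences between the arms in the means of $Y$ and $W$. Then $\psi=b_Y-rb_W$.

The variables $U_2,\epsilon_2,\epsilon_3$ are normal and independent of $(U_1,A)$. So for $j=3,4$, the joint cumulant of $Y$ and $j-1$ copies of $W$ given $A=a$ is
\[
\gamma_{u1}\mu_{u1}^{j-1}\kappa_j(U_1\mid A=a)=r\,\kappa_j(W\mid A=a).
\]
Let $\tilde P\in\cC$ and $\varepsilon=\|\mathbf m(P)-\mathbf m(\tilde P)\|$. Subtracting the identities for the two models gives $|r-\tilde r|\,|\kappa_j(W\mid A=a)|\le C\varepsilon$. Lemma \ref{lem:cum} with $V=W$ yields $|r-\tilde r|\,b_W^4\le C\varepsilon$. Since $|r-\tilde r|$ is bounded, also $|r-\tilde r|^4b_W^4\le C\varepsilon$. Therefore
\[
|\psi-\tilde\psi|\le C\varepsilon+|r-\tilde r|\,|b_W|\le C\varepsilon^{1/4},
\]
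and Lemma \ref{lem:md} completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\subsection{A reflection bound}

Let $g=2\varphi\ell$. Under $P_\pm$, put $\xi=U_2\mp m(2A-1)$. In both models $p=1/2$, and the observed data are the same function of $(A,\xi)$ and of the independent variables $(U_1,\epsilon_1,\epsilon_2,\epsilon_3)$.

Under $P_+$, the density of $\xi$ is $g(m+x)$ given $A=1$ and $g(m-x)$ given $A=0$. Under $P_-$, these two densities are exchanged. Using $(\sqrt y-\sqrt z)^2\le\frac14(y+z)\log^2(y/z)$ and the substitution $x\mapsto-x$, we obtain
\begin{equation}\label{eq:reflect}
H(P_+,P_-)^2\le\frac12\int g(m+x)\log^2\frac{g(m+x)}{g(m-x)}\,dx.
\end{equation}
It thus suffices to make $g$ nearly symmetric about $m$.

\subsection{Logistic mechanism}

Here $g=g_t$ and $m=tv/2\le t/2$. By \eqref{eq:gt} and the evenness of $\rho$,
\[
\Big|\log\frac{g(m+x)}{g(m-x)}\Big|=|\rho(tx+tm)-\rho(tx-tm)|\le\frac{t^5(|x|+1)^3}{48}.
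\]
Since $g\le2\varphi$, \eqref{eq:reflect} gives $H(P_+,P_-)\le Ct^5$. The effects differ by $4m\gamma\ge t\gamma$. Taking $\gamma=\sigma/2$ and $t=cn^{-1/10}$ in \eqref{eq:lecam} proves part (i). \qed

\subsection{Unknown mechanism}

\paragraph{Construction.} Let $L=\pi/(2m)-1$, so that $\cos(mL)=\sin m$. Define
\[
I(u)=\int_{-L}^L\varphi(s)\sech\{m(u+is)\}\,ds,\qquad k(u)=\varphi(u)I(u).
\]
The function $I$ is smooth, real and even. For real $x$ and $|y|<\pi/2$,
\begin{equation}\label{eq:cosh}
\cosh x\cos y\le|\cosh(x+iy)|\le\cosh x,\qquad \operatorname{Re}\sech(x+iy)\ge\frac{\cos y}{\cosh x}.
\end{equation}
Hence $k>0$. Put
\[
\bar\varphi(u)=\frac{k(u-m)+k(u+m)}2,\qquad \ell(u)=\frac{k(u-m)}{2\bar\varphi(u)}.
\]
Then $0<\ell<1$ and $\ell(-u)=1-\ell(u)$.

\paragraph{Approximate factorization.} We claim that
\begin{equation}\label{eq:relative}
\sup_u\Big|\frac{\bar\varphi(u)}{\varphi(u)}-1\Big|\le\zeta:=2.1\,e^{-L^2/2}.
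\end{equation}
For real $w$, the substitution $z=w+is$ gives
\[
k(w)=\frac1{2\pi i}\int_{w-iL}^{w+iL}e^{z^2/2-wz}\sech(mz)\,dz.
\]
The integrand is holomorphic for $|\operatorname{Im}z|<\pi/(2m)$. For each of $w=u\pm m$, move the vertical segment to $\operatorname{Re}z=u$. Since $(e^{mz}+e^{-mz})\sech(mz)=2$, the two new vertical integrals sum to
\[
\frac1{\pi i}\int_{u-iL}^{u+iL}e^{z^2/2-uz}\,dz=2\varphi(u)\,\PP(|N|\le L).
\]

Four horizontal segments of length $m$ remain. On the two that belong to $w=u\pm m$, we have $|\operatorname{Im}z|=L$, and $x=\operatorname{Re}z$ lies between $u$ and $w$. There
\[
\operatorname{Re}\Big(\frac{z^2}2-wz\Big)=\frac{(x-w)^2-w^2-L^2}2\le-\frac{u^2+L^2}2\mp mu.
\]
By \eqref{eq:cosh}, also $|\sech(mz)|\le e^{m^2}/\{\cosh(mu)\sin m\}$. The four segments together therefore contribute at most
\[
\frac2\pi\,\frac{me^{m^2}}{\sin m}\,e^{-(u^2+L^2)/2}\le2\varphi(u)\cdot1.1\,e^{-L^2/2}
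\]
in absolute value, where we used $m\le1/2$. Together with $\PP(|N|>L)\le e^{-L^2/2}$, this proves \eqref{eq:relative}.

\paragraph{The risk bound.} We have $g(u)=k(u-m)\varphi(u)/\bar\varphi(u)$, and $k$ is even. Also $\zeta<1/4$, because $L\ge\pi-1$. Thus
\[
\Big|\log\frac{g(m+x)}{g(m-x)}\Big|\le\log\frac{1+\zeta}{1-\zeta}\le2.1\,\zeta,
\]
and \eqref{eq:reflect} gives \eqref{eq:explicit}. If $U_2$ had density proportional to $\bar\varphi$ instead, then $g(u)$ would be proportional to $k(u-m)$ and the distance would be zero, as stated in Section 7.

Now choose $m$ so that $L^2=\log n+2\log\log n$. Then $\sqrt n\,H(P_+,P_-)\le4/\log n$, and \eqref{eq:lecam} gives, for large $n$,
\[
R_n(\cU)\ge2m\gamma\Big(1-\frac4{\log n}\Big)=\frac{\pi\gamma}{L+1}\Big(1-\frac4{\log n}\Big).
\]
Every $\gamma<\sigma$ is admissible in \eqref{eq:pair}. Hence $\liminf\sqrt{\log n}\,R_n(\cU)\ge\pi\sigma$.

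\paragraph{Shape of the mechanism.} By \eqref{eq:cosh}, the first two derivatives of $\sech$ at $x+iy$ have modulus at most $3/(\cosh x\cos^3y)$. Uniformly in $m\le1/2$,
\[
\int_{-L}^L\frac{\varphi(s)}{\cos^3(ms)}\,ds\le2^{3/2}+\frac{\PP(|N|>\pi/(4m))}{\sin^3m}\le C,
\qquad\int_{-L}^L\varphi(s)\cos(ms)\,ds\ge c.
\]
It follows that $|I'|\le CmI$ and $|I''|\le Cm^2I$. Finally,
\[
\logit\ell(u)=2mu+\log I(u-m)-\log I(u+m).
\]
Uniformly in $u$, this equals $2mu+O(m^2)$ and has derivative $2m+O(m^3)$. The derivative is positive for small $m$. This completes part (ii). \qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

\subsection{Inequalities for the logistic-normal distribution function}

The first lemma is a reversed form of the Griffiths--Hurst--Sherman inequality. For that inequality and its connection with parabolic equations, see \cite{ellis}.

\begin{lemma}\label{lem:heat}
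For $j\in\{1,2\}$, let $S_j(\tau,x)=\E\sech^j\{(x+\sqrt\tau N)/2\}$ and $w_j=\partial_x^3\log S_j$. Then $w_j(\tau,x)>0$ for all $\tau\ge0$ and $x>0$.
\end{lemma}

\begin{proof}
Each derivative of $\sech^j(x/2)$ is bounded in absolute value by a constant multiple of $\sech^j(x/2)$. So every $x$-derivative of positive order of $u=\log S_j$ is continuous and bounded on $[0,\infty)\times\mathbb R$. The heat equation gives $u_\tau=(u_{xx}+u_x^2)/2$. Differentiating three times, we find that $w=w_j$ satisfies
\[
w_\tau=\tfrac12w_{xx}+u_xw_x+3u_{xx}w.
\]
By symmetry $w(\tau,0)=0$. Also $w(0,x)=\frac j4\sech^2(x/2)\tanh(x/2)>0$ for $x>0$.

Fix $\tau,x>0$. Let $X$ solve $dX_s=u_x(\tau-s,X_s)\,ds+dB_s$ with $X_0=x$, where $B$ is a Brownian motion. The Feynman--Kac formula, stopped when $X$ reaches zero, gives
\[
w(\tau,x)=\E\Big[w(0,X_\tau)\exp\Big\{3\int_0^\tau u_{xx}(\tau-s,X_s)\,ds\Big\};\ \min_{s\le\tau}X_s>0\Big].
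\]
The event has positive probability because the drift is bounded. Hence $w(\tau,x)>0$.
\end{proof}

Define
\[
F_\tau(x)=\E\expit(x+\sqrt\tau N),\qquad\Lambda_\tau=\logit F_\tau,\qquad h_j(\tau,x)=\frac{\Lambda_\tau^{(j)}(x)}{\Lambda_\tau'(x)^j}.
\]
These functions and all their $x$-derivatives are jointly continuous on $[0,\infty)\times\mathbb R$, and $F_\tau'>0$.

\begin{lemma}\label{lem:shape}
For $0\le\tau\le M^2$ and $|x|\le M$:
\begin{itemize}
\item[\textnormal{(a)}] $h_2(\tau,x)=\{2F_\tau(x)-1\}\{\frac13-\omega(\tau,x)\}$, where $\omega$ is continuous and $\omega\ge c$;
\item[\textnormal{(b)}] $c\tau\le h_3(\tau,0)\le\frac16$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $\tau$ and omit it from the notation. Put
\[
f=F',\qquad J=F(1-F),\qquad\Gamma=fJ^{-2/3},\qquad Q=(\log\Gamma)'.
\]
Then $\Lambda'=f/J$, $J'=-(2F-1)f$, and $Q=f'/f+\frac23(2F-1)\Lambda'$ is odd. Differentiating and using $(2F-1)^2=1-4J$ gives
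\begin{align}
\Lambda''/\Lambda'&=Q+\tfrac13(2F-1)\Lambda',\label{eq:Lam}\\
Q'&=\tfrac23(2F-1)\Lambda'Q+B,\qquad B:=(\log f)''+\tfrac29(1+2J)J^{-2/3}\Gamma^2.\label{eq:ode}
\end{align}
Since $f=S_2/4$, Lemma \ref{lem:heat} shows that $(\log f)'''>0$ on $(0,\infty)$.

\emph{Step 1: $Q'(0)<0$.} Let $\nu=-(\log f)''(0)$. The function $f$ is even, so $(\log f)''\ge-\nu$ everywhere and $f(x)\ge f(0)e^{-\nu x^2/2}$. As $f$ integrates to one, $\nu\ge2\pi f(0)^2$. Since $J(0)=1/4$,
\[
Q'(0)=B(0)=\tfrac{16}3f(0)^2-\nu\le\big(\tfrac{16}3-2\pi\big)f(0)^2<0.
\]

\emph{Step 2: $Q<0$ on $(0,\infty)$.} The function $(1+2J)J^{-2/3}$ decreases in $J\in(0,1)$, and $J$ decreases in $x>0$. Hence $B'(x)>0$ at every $x>0$ where $Q(x)\ge0$.

Suppose that $Q$ has a first positive zero $x_0$. Then $B(x_0)=Q'(x_0)\ge0$ and $B'(x_0)>0$, so $B>0$ just to the right of $x_0$. Solving the linear equation \eqref{eq:ode} from $Q(x_0)=0$ shows that $Q>0$ for as long as $B$ stays positive. In turn, $B$ increases for as long as $Q\ge0$. Therefore $B$ and $Q$ are positive on all of $(x_0,\infty)$, and $\Gamma$ increases there.

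However, $\expit'=\expit\,(1-\expit)$ and Jensen's inequality give $f\le J$. So $0<\Gamma\le J^{1/3}\to0$ as $x\to\infty$, which is a contradiction.

\emph{Step 3: part (a).} By \eqref{eq:Lam}, the identity in (a) holds with $\omega=-Q/\{(2F-1)\Lambda'\}$. Numerator and denominator both vanish at $x=0$, where the denominator has a positive derivative. So $\omega$ extends to a jointly continuous function of $(\tau,x)$. It is positive by Steps 1 and 2, and compactness gives $\omega\ge c$.

\emph{Step 4: part (b).} Differentiate (a) at $x=0$, where $\Lambda''=0$ and $\Lambda'=4f$. This gives $h_3(\tau,0)=\frac16-\frac12\omega(\tau,0)\le\frac16$.

For the lower bound, the identity $2\expit(x)=e^{x/2}\sech(x/2)$ and exponential tilting give
\[
F_\tau(x)=\tfrac12e^{x/2+\tau/8}S_1(\tau,x+\tau/2).
\]
Since $\Lambda_\tau(x)=\log F_\tau(x)-\log F_\tau(-x)$, we obtain $\Lambda_\tau'''(0)=2w_1(\tau,\tau/2)$. This is positive for $\tau>0$ by Lemma \ref{lem:heat}. Because $w_1(\tau,0)=0$, the ratio $\Lambda_\tau'''(0)/\tau$ tends to $\partial_xw_1(0,0)=1/8$ as $\tau\downarrow0$. Compactness gives $h_3(\tau,0)\ge c\tau$.
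\end{proof}

\subsection{Logistic mechanism}

Let $P\in\cG_\lgt$, and use the notation of Lemma \ref{lem:cum} with $V=Y(0)=Y-\psi A$. Within each arm, $V$ and $Y$ have the same cumulants of order two and higher. Also $b=\delta_{unadj}$, which is bounded.

Put $\tau=\|\alpha_u\|^2$ and $\beta=\alpha_u^T\gamma_u$. Tilting by $e^{sV}$ shifts the mean of $\alpha_u^TU$ by $\beta s$, so $\E[Ae^{sV}]=\E[e^{sV}]F_\tau(\alpha_0+\beta s)$. It follows that $G(s)=\Lambda_\tau(\alpha_0+\beta s)-\Lambda_\tau(\alpha_0)$. Thus
\begin{equation}\label{eq:param}
p=F_\tau(\alpha_0),\qquad b=\beta\Lambda_\tau'(\alpha_0),\qquad D_j=h_j(\tau,\alpha_0)b^j,\qquad b^2\le C\tau,
\end{equation}
where the last inequality uses $\beta^2\le\sigma^2\tau$.

Let $\tilde P\in\cG_\lgt$ and $\varepsilon=\|\mathbf m(P)-\mathbf m(\tilde P)\|$, using only the moments of $(A,Y)$. Put $\Delta=|b-\tilde b|$. Then $|\psi-\tilde\psi|\le\Delta+C\varepsilon$. By Lemma \ref{lem:md}, it suffices to prove
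\begin{equation}\label{eq:goal}
\Delta^5\le C\varepsilon.
\end{equation}
We may assume that $\Delta>0$ and $|b|\le|\tilde b|$, so that $\Delta\le2|\tilde b|$.

Regard \eqref{eq:c3} and \eqref{eq:c4} as polynomial equations in $b$. Their coefficients under $P$ and $\tilde P$ differ by $O(\varepsilon)$. Subtracting the equations for the two models and dividing by $pq(b-\tilde b)$ gives
\begin{align}
3D_2-(p-q)(b^2+b\tilde b+\tilde b^2)&=O(\varepsilon/\Delta),\label{eq:e3}\\
4D_3-6(p-q)(b+\tilde b)D_2+(1-6pq)(b+\tilde b)(b^2+\tilde b^2)&=O(\varepsilon/\Delta).\label{eq:e4}
\end{align}

By \eqref{eq:param} and Lemma \ref{lem:shape}(a), the left side of \eqref{eq:e3} equals
\[
-(p-q)\{3\omega(\tau,\alpha_0)b^2+\tilde b(b+\tilde b)\}.
\]
Both terms in braces are nonnegative. The first is at least $c\tilde b^2$ if $|b|\ge|\tilde b|/2$, and otherwise the second is at least $\tilde b^2/2$. Therefore
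\begin{equation}\label{eq:balanced}
|p-q|\,\tilde b^2\le C\varepsilon/\Delta.
\end{equation}

On the parameter set, $F_\tau(0)=1/2$ and $F_\tau'\ge c$. So $|\alpha_0|+|\tilde\alpha_0|\le C(|p-q|+\varepsilon)$. The function $h_3$ is Lipschitz in $x$ on this set, and $D_3-\tilde D_3=O(\varepsilon)$. Combining these facts with \eqref{eq:param} and \eqref{eq:balanced} yields
\begin{equation}\label{eq:D3}
D_3=h_3(\tau,0)\,b^3+O(\varepsilon|\tilde b|/\Delta)=h_3(\tilde\tau,0)\,\tilde b^3+O(\varepsilon|\tilde b|/\Delta).
\end{equation}

\paragraph{Case $b\tilde b<0$.} Here $\Delta\ge|\tilde b|$, so the error terms in \eqref{eq:D3} are $O(\varepsilon)$. Both values of $h_3$ are nonnegative, while $b^3$ and $\tilde b^3$ have opposite signs. Hence $h_3(\tilde\tau,0)|\tilde b|^3\le C\varepsilon$. By Lemma \ref{lem:shape}(b) and \eqref{eq:param}, $h_3(\tilde\tau,0)\ge c\tilde\tau\ge c\tilde b^2$. Thus $|\tilde b|^5\le C\varepsilon$, which implies \eqref{eq:goal}.

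\paragraph{Case $b\tilde b\ge0$.} We have $D_2=O(b^2)$ and $1-6pq=-\frac12+\frac32(p-q)^2$. By \eqref{eq:balanced} and \eqref{eq:D3}, equation \eqref{eq:e4} reduces to
\[
4h_3(\tau,0)\,b^3-\tfrac12(b+\tilde b)(b^2+\tilde b^2)=O(\varepsilon/\Delta).
\]
The first term has magnitude at most $\frac23|b|^3$ by Lemma \ref{lem:shape}(b). The second has magnitude at least $\frac12|\tilde b|^3+\frac32|b|^3$. Hence $|\tilde b|^3\le C\varepsilon/\Delta$, and so $\Delta^4\le C\varepsilon$. Since $\Delta$ is bounded, \eqref{eq:goal} follows. This proves part (i). \qed

\subsection{Unknown mechanism}

Let $\chi_a(s)=\E[1\{A=a\}e^{isY}]$, with sample version $\hat\chi_a$, and let $\bar Y$ be the sample mean. For large $n$, put $\varepsilon=n^{-1/2}\log n$ and define $T>0$ by
\[
e^{-\sigma^2T^2/2}=\varepsilon\log n.
\]
Then $T\sim\sqrt{\log n}/\sigma$. Call a model in $\cG$ \emph{feasible} if
\[
|\bar Y-\E Y|<\varepsilon\qquad\text{and}\qquad\max_{a}\sup_{0\le s\le T}|\hat\chi_a(s)-\chi_a(s)|<\varepsilon.
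\]
Let $\hat\psi_2$ be the midpoint of the infimum and supremum of $\psi$ over feasible models, or zero if there are none. Each model is feasible on an open set of samples, so $\hat\psi_2$ is measurable.

\paragraph{The true model is feasible with high probability.} For $h=\hat\chi_a-\chi_a$,
\[
\sup_{[0,T]}|h|^2\le|h(0)|^2+\int_0^T(|h|^2+|h'|^2)\,ds.
\]
Since $\E Y^2\le C$, the right side has expectation at most $C(1+T)/n$. Also $\Var\bar Y\le C/n$. By Markov's inequality, the true model is infeasible with probability at most $C(1+T)/\log^2n=O((\log n)^{-3/2})$.

\paragraph{Feasible effects are close.} Suppose that $P$ and $\tilde P$ are feasible and that $\Delta=\psi-\tilde\psi\ge2\pi/T$. Put $s=2\pi/\Delta\le T$, so that $e^{-is\psi}=e^{-is\tilde\psi}$. Consider
\[
z=\E e^{isY(0)}=\chi_0(s)+e^{-is\psi}\chi_1(s)
\]
and its counterpart $\tilde z$. Feasibility gives $|z-\tilde z|\le4\varepsilon$.

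By normality, $z$ and $\tilde z$ have arguments $s\gamma_0$ and $s\tilde\gamma_0$, and moduli at least $e^{-\sigma^2T^2/2}=\varepsilon\log n$. Since $\gamma_0=\E Y-p\psi$ and $p=\chi_1(0)$, we have $\tilde\gamma_0-\gamma_0=p\Delta+O(\varepsilon)$. The arguments therefore differ by $2\pi p+O(\varepsilon T)$, which lies in $[\pi\eta,2\pi-\pi\eta]$ for large $n$. It follows that
\[
|z-\tilde z|\ge\sin(\pi\eta)\,\varepsilon\log n.
\]
This contradicts $|z-\tilde z|\le4\varepsilon$ once $n$ exceeds a threshold that depends only on $(\sigma,M,\eta)$.

Thus, for large $n$, the feasible effects lie in an interval of length at most $2\pi/T$. When the true model is feasible, $|\hat\psi_2-\psi|\le\pi/T$. Otherwise the error is at most $2M$. Consequently,
\[
\sup_{P\in\cG}\E_P|\hat\psi_2-\psi|\le\frac\pi T+O\big((\log n)^{-3/2}\big)=\frac{(\pi+o(1))\,\sigma}{\sqrt{\log n}},
\]
which proves part (ii). \qed

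\end{document}
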